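# Min-Max Time to Escape in the Lady in the Lake Scenario

Claude

*Autonomous unpublished manuscript*

## Abstract

A swimmer, $L$, wants to leave a circular lake while a faster agent, $M$, runs along its shore. Von Moll and Pachter obtained the min-max time for $L$ to reach the antipodal point, from which she can land with the classical angular separation. They left the min-max time to escape as an open problem. This paper solves that problem for every speed ratio, every required separation at landing, and every initial position in the lake. The Value is the smallest of at most three expressions, each explicit up to the roots of monotone scalar equations. The earlier solution is recovered when the required separation is the classical one. As the requirement is lowered, the Focal Line shortens and disappears, the Universal Line detaches from the center, and for nearly equal speeds a second Universal Line appears, along which $L$ swims outward. Optimality is proved against arbitrary play. The Values for general monotone terminal costs and for delayed observation of $M$ follow.

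## 1 Introduction

The Lady, $L$, swims with speed at most $\mu<1$ in a lake of unit radius. The Man, $M$, runs along the shore with speed at most $1$. She wants to land away from him. The puzzle goes back to Guy and Gardner [1, 2]. Breakwell [3] and Başar and Olsder [4] treated it as a differential game whose payoff is the angular separation at landing. From anywhere in the lake $L$ can secure a certain separation $\theta_T$ by first visiting the *antipodal point* $E$, which lies opposite $M$ at radius $\mu$. Abel et al. [2] gave a rigorous treatment of whether escape is possible, for the disk and for other shapes.

These results do not say how long escape takes. Wang et al. [5] computed fast trajectories to $E$ numerically. The closest earlier work is that of Von Moll and Pachter [6], whose main theorem gives the min-max time to reach $E$. Their solution consists of a Focal Line (FL), a Universal Line (UL), and straight tributaries. The optimality of the two lines is argued informally there, and the fact that the tributaries fill their region without crossing is checked graphically.

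Visiting $E$ is slow when $L$ needs less separation than $\theta_T$. The fastest escape from the center has been discussed as a puzzle [7, 8]. The semicircular path followed by a straight dash comes from those discussions, and no novelty is claimed for its shape. A variant in which $L$ starts outside the circle is solved in [9]. The min-max escape time game, from the center or from a general position, is left open in [6], and I know of no later solution. This leaves three questions.

1. How quickly can $L$ guarantee to land with a prescribed separation $\alpha>0$?
2. Which strategies enforce this time against every opposing play?
3. What does $L$ lose if she cannot see $M$'s current motion?

Theorem 1 answers the first two, and Corollary 4 answers the third. Below the classical barrier, the region for which it is intended, the main theorem of [6] follows from the single case $\alpha=\theta_T$ (Corollary 1).

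The candidate trajectories are built from the FL, UL and straight tributaries of [6]. The Value is not smooth, so substitution into the Hamilton-Jacobi-Isaacs equation would not prove them optimal. Instead, each competing trajectory is compared with a moving half-plane. The strategy for $M$ is a sampled feedback in the manner of Krasovskii and Subbotin [10].

Section 2 fixes the model and recalls the classical barrier. Section 3 solves the game: the FL is treated in Section 3.1, the ULs in Section 3.2, and the full solution in Section 3.3. Section 4 concludes.

## 2 The Classical Scenario and the Escape Game

A path of $L$ is a $\mu$-Lipschitz curve $x=re^{i\varphi}$ in the closed unit disk, where $0<\mu<1$. A path of $M$ is $e^{im}$, with $m$ real and $1$-Lipschitz. Their angular separation is $\theta\in[0,\pi]$, with the convention that $\theta=\pi$ at the center. The initial state is $(r_0,\theta_0)$, with $r_0<1$.

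Suppose $L$ is counterclockwise of $M$ and swims at full speed with heading $\psi$, measured from the outward radial direction. Then
$$\dot r=\mu\cos\psi,\qquad \dot\theta=\frac{\mu}{r}\sin\psi-\dot m .$$
For an arbitrary path put $v=\sqrt{\mu^2-\dot r^2}$. Then, almost everywhere, $r|\dot\varphi|\le v$ and
$$\dot r\cos\chi+v\sin\chi\le\mu\quad\text{for every angle }\chi. \tag{1}$$

A *strategy* for $L$ assigns a path $x$ to each path $m$ so that, for every $t$, $x|_{[0,t]}$ depends only on $m|_{[0,t]}$. This formalizes the assumption of [6] that she knows $M$'s current action. Fix $\alpha\in(0,\pi]$. The *escape time* $J_\alpha$ is the first time at which $r=1$ and $\theta\ge\alpha$, or $\infty$ if there is none. The Value is
$$V_\alpha(r_0,\theta_0)=\inf_{\text{strategies}}\ \sup_m\ J_\alpha .$$

The classical barrier [4] starts at $E=(\mu,\pi)$ and is the graph of
$$B(r)=\pi-\sqrt{\frac{r^2}{\mu^2}-1}+\arccos\frac{\mu}{r},\qquad B'(r)=-\frac1\mu\sqrt{1-\frac{\mu^2}{r^2}},\qquad \mu\le r\le1 .$$
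Define
$$\theta_T=B(1)<\pi,\qquad B_\alpha=B+\alpha-\theta_T,\qquad \alpha_F=\pi-\frac1\mu .$$
Neither $\theta_T$ nor $\alpha_F$ is assumed to be positive.

## 3 Min-Max Time to Escape

### 3.1 Focal Line

Candidate trajectories are constructed for *nominal play*, in which $\dot m=1$ and $\theta=\varphi-m$ is treated as a real number.

Let $L$ swim in a straight line at full speed, and put $p=r\sin\psi$ and $\xi=r\cos\psi$. Then $p$ is constant and $\dot\xi=\mu$. Her direction $\varphi+\psi$ is constant, so
$$\kappa=\theta+\psi+\xi/\mu$$
is constant too. For $0\le p\le\mu$ write $p=\mu\sin^2\sigma$ with $\sigma\in[0,\pi/2]$, and set
$$\begin{aligned}
\xi_S(p)&=\sqrt{1-p^2}, & c_S(p)&=\alpha+\arcsin p+\xi_S(p)/\mu,\\
\xi_F(p)&=\sqrt{p(\mu-p)}=\mu\sin\sigma\cos\sigma,\quad & c_F(p)&=\pi+\sigma+\sin\sigma\cos\sigma .
\end{aligned}$$
The subscripts stand for the shore and the Focal Line. On a straight run with $0<p\le\mu$,
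$$\dot\theta=\frac{\xi_F^2-\xi^2}{r^2},\qquad
\theta\big|_{\xi=\xi_F}=\pi+\kappa-c_F(p),\qquad
\theta\big|_{\xi=\xi_S}=\alpha+\kappa-c_S(p). \tag{2}$$

Motion along the FL [6] is given by
$$\theta=\pi,\qquad r=\mu\sin\sigma,\qquad \psi=\sigma,\qquad \dot\sigma=\dot\varphi=1 .$$
Here $p=\mu\sin^2\sigma$ and $\xi=\xi_F(p)$. So a straight run with $\kappa=c_F(p)$ touches the FL tangentially, and one with $\kappa=c_S(p)$ lands with separation $\alpha$. The run on which $L$ leaves the FL must do both.

**Proposition 1.** *The function $c_F-c_S$ increases strictly on $[0,\mu]$, from $\alpha_F-\alpha$ to $\theta_T-\alpha$. In particular $\alpha_F<\theta_T$. For $\alpha_F\le\alpha\le\theta_T$ there is a unique exit parameter $\sigma_e\in[0,\pi/2]$ such that*
$$\pi+\sigma_e+\sin\sigma_e\cos\sigma_e=\alpha+\arcsin p_e+\frac{\sqrt{1-p_e^2}}{\mu},\qquad p_e=\mu\sin^2\sigma_e, \tag{3}$$
*and it depends continuously on $\alpha$.*

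*Proof.* Differentiation gives
$$c_i'(p)=\frac{1-p/\mu}{\xi_i(p)},\qquad i\in\{S,F\},\quad 0<p<\mu, \tag{4}$$
and $\xi_F<\xi_S$. The end values follow by substitution. ∎

For $\alpha<\alpha_F$ put $\sigma_e=p_e=0$. For all $\alpha\le\theta_T$ define
$$T_0=\sigma_e-\sin\sigma_e\cos\sigma_e+\frac{\sqrt{1-p_e^2}}{\mu}. \tag{5}$$

#### 3.1.1 Computation of the Heading

Given the initial state, let $\psi_1=\arcsin\min\{r_0/\mu,\ \mu/r_0\}$. Let $\psi_2=\psi_1$ if $r_0\le\mu$, and $\psi_2=\pi-\psi_1$ otherwise. On $[0,\psi_1]\cup[\psi_2,\pi]$ we have $r_0\sin\psi\le\mu$, so we may define
$$g_i(\psi)=\theta_0+\psi+\frac{r_0}{\mu}\cos\psi-c_i(r_0\sin\psi),\qquad g=\max\{g_S,g_F\}.$$
Substitution gives
$$g_S(\psi_1)=\begin{cases}\theta_0-\pi+(c_F-c_S)(r_0^2/\mu),& r_0\le\mu,\\ \theta_0-B_\alpha(r_0),& r_0\ge\mu .\end{cases} \tag{6}$$

The initial heading $\psi_0$ is chosen as follows.

- **Case 1:** $g_S(0)\ge0$, that is, $\theta_0\ge\alpha+(1-r_0)/\mu$. Take $\psi_0=0$.
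- **Case 2:** $g_S(0)<0\le g_S(\psi_1)$. Take the root of $g_S$ in $(0,\psi_1]$.
- **Case 3:** $g_S(\psi_1)<0$ and $\alpha\le\theta_T$. Take the root of $g$ in $[\psi_2,\pi]$, or $\psi_0=\pi$ if $g(\pi)<0$.
- **Case 4:** $g_S(\psi_1)<0$ and $\alpha>\theta_T$. No heading is assigned.

Write $p_0=r_0\sin\psi_0=\mu\sin^2\sigma_0$ and $\xi_0=r_0\cos\psi_0$.

**Lemma 1.** *The function $g_S$ increases strictly on $[0,\psi_1]$, and both $g_S$ and $g_F$ increase strictly on $[\psi_2,\pi]$. Exactly one case applies, and in Cases 1–3 the heading exists and is unique. In Case 2, $\xi_0\ge\xi_F(p_0)$. In Case 3, $\xi_0\le\xi_F(p_0)$ and $p_0<\mu$.*

*Proof.* If $r_0=0$, then $g_F(\psi)=\psi$ and $g_S(\psi)=\psi+\alpha_F-\alpha$, and the claims hold with $\psi_0=0$.

Let $r_0>0$, $p=r_0\sin\psi$ and $\xi=r_0\cos\psi$. By (4),
$$g_i'(\psi)=\Big(1-\frac p\mu\Big)\Big(1-\frac{\xi}{\xi_i(p)}\Big).$$
Since $r_0<1$, we have $\xi<\xi_S$. The identity $\xi^2-\xi_F^2=r_0(r_0-\mu\sin\psi)$ and the sign of $\xi$ show that $\xi\ge\xi_F$ on $[0,\psi_1]$ and $\xi<\xi_F$ on $(\psi_2,\pi)$. This proves the monotonicity and the inequalities for $\xi_0$.

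It remains to examine $g(\psi_2)$ in Case 3. If $r_0<\mu$, then $g_F(\psi_2)=\theta_0-\pi\le0$, so $g(\psi_2)\le0$; also $p_0\le r_0<\mu$. If $r_0\ge\mu$, then $p=\mu$ at both $\psi_1$ and $\psi_2$, and $\psi+(r_0/\mu)\cos\psi$ decreases between them. Since $c_F(\mu)\ge c_S(\mu)$,
$$g(\psi_2)=g_S(\psi_2)\le g_S(\psi_1)<0 .$$
Hence $\psi_0>\psi_2$ and $p_0<\mu$. ∎

#### 3.1.2 Flowfield and Strategy for $L$

Each state in Cases 1–3 is assigned a *route*. The route is *focal* if Case 3 applies and $c_F(p_0)<c_S(p_0)$. Then $\alpha>\alpha_F$ and $\sigma_0<\sigma_e$, by Proposition 1. A focal route has three pieces:

1. a straight run with initial heading $\psi_0$, until $\xi=\xi_F(p_0)$;
2. the FL, from $\sigma_0$ to $\sigma_e$;
3. the tangent straight run to the shore.

The first piece may be empty. Every other route is *direct*: a single straight run to the shore with initial heading $\psi_0$. The duration is
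$$U(r_0,\theta_0)=\begin{cases}
\big(\sqrt{1-p_0^2}-\xi_0\big)/\mu,&\text{direct route},\\
T_0-\sigma_0+\sin\sigma_0\cos\sigma_0-\xi_0/\mu,&\text{focal route},\\
\infty,&\text{Case 4}.
\end{cases} \tag{7}$$

For $\alpha\le\theta_T$ the route from the center takes time $T_0$, so $T_0\ge1/\mu$. Formula (7) then gives
$$U(r_0,\theta_0)\le T_0+r_0/\mu,\quad\text{with equality if }\psi_0=\pi. \tag{8}$$

The next lemma shows that $L$ can keep to this schedule however $M$ moves, including when he reverses direction.

**Lemma 2.** *Let $U=U(r_0,\theta_0)<\infty$. From radius $r_0$ and any separation at least $\theta_0$, $L$ has a strategy that first meets the shore at time $U$, with separation at least $\alpha$.*

*Proof.* If $\psi_0=\pi$, she swims to the center and starts again from there, with heading $0$. By (8) the total time is $U$. It is therefore enough to treat $\psi_0<\pi$.

Let $r^*(t)$ and $u^*(t)$ be the radius and angular velocity along the route. The function $u^*$ is continuous and nonnegative. The nominal separation $\theta^*(t)=\theta_0+\int_0^t(u^*-1)$ satisfies
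$$\theta^*\le\pi\ \text{ on }[0,U],\qquad \theta^*(U)\ge\alpha . \tag{9}$$
This is immediate in Case 1. In Case 2, $\theta^*$ decreases to $\alpha$, by (2) and Lemma 1. In Case 3, (2) shows that the maximum of $\theta^*$ on a nonempty first run is attained at its start or at $\xi=\xi_F$. At the latter point $\theta^*=\pi+g_F(\psi_0)\le\pi$. A direct route has $g_S(\psi_0)=0$ and so ends with $\theta^*=\alpha$. A focal route has $g_F(\psi_0)=0$, so $\theta^*=\pi$ on the FL, after which $\theta^*$ decreases to $\alpha$ by (2) and (3). This proves (9).

Choose the real angle $\varphi(0)$ so that $|m(0)+\pi-\varphi(0)|\le\pi-\theta_0$. The strategy is
$$r(t)=r^*(t),\qquad \dot\varphi\in u^*(t)\operatorname{Sign}\big(m(t)+\pi-\varphi\big), \tag{10}$$
where $\operatorname{Sign}(0)=[-1,1]$.

A differential inclusion with a bounded, upper semicontinuous right-hand side and nonempty compact convex values has an absolutely continuous solution [11, §7]. Because $\operatorname{Sign}$ is monotone, the distance between two solutions of (10) cannot increase. The solution is therefore unique and depends only on the past of $m$. Since $|\dot\varphi|\le u^*$, the speed limit is respected.

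Let $e=|m+\pi-\varphi|$ and $e^*=\pi-\theta^*\ge0$. Wherever $e>e^*$ we have $e>0$, and so $\dot e\le1-u^*=\dot e^*$ almost everywhere on that set. As $e(0)\le e^*(0)$, it follows that $e\le e^*$ throughout. The true separation thus satisfies
$$\theta\ge\pi-e\ge\theta^*. \tag{11}$$
Together with (9), this proves the lemma. ∎

#### 3.1.3 Optimality of the Routes

A *free arc* from $(r_0,\theta_0)$ of duration $T$ is a pair $r:[0,T]\to[0,1]$, $\theta:[0,T]\to[0,\pi]$ with the following properties:

- $r$ is $\mu$-Lipschitz, $r(0)=r_0$, $r>0$ on $(0,T]$, and $r(T)=1$;
- $\theta$ is locally Lipschitz on $(0,T]$, $\theta(T)\ge\alpha$, and $\theta(0+)=\theta(0)=\theta_0$ if $r_0>0$;
- almost everywhere,
$$\dot\theta\le v/r-1. \tag{12}$$

Section 3.2 shows that, in the limit of fast sampling, $M$ can enforce (12) whenever $r$ and $\theta$ are positive.

**Lemma 3.** *Every free arc from $(r_0,\theta_0)$ has duration $T\ge U(r_0,\theta_0)$.*

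*Proof.* **Step 1: the barrier.** Where $r\ge\mu$, (12) and (1) give
$$\frac{d}{dt}\big(\theta-B_\alpha(r)\big)\le\frac1\mu\Big(\frac\mu r\,v+\sqrt{1-\frac{\mu^2}{r^2}}\;\dot r\Big)-1\le0 .$$
At time $T$ we have $\theta-B_\alpha(r)\ge0$. If $r\ge\mu$ throughout, then $\theta_0\ge B_\alpha(r_0)$, and by (6) Case 1 or 2 applies. Otherwise, at the last time with $r=\mu$ we get $\pi\ge\theta\ge B_\alpha(\mu)$, so $\alpha\le\theta_T$. In either event $U<\infty$.

**Step 2: a moving half-plane.** For real $y$, let $[y]$ be the nearest point of $[0,\pi]$. The function $\cos[y]$ is $C^1$, with derivative $-\sin[y]$.

Let $\xi^*(t)$ be the value of $\xi$ along the route. Define $\beta(t)$ to be

- $c_F(p_0)-\xi^*/\mu$ on the first piece of a focal route;
- $\pi+\sigma$ on the FL;
- $c_S(p_f)-\xi^*/\mu$ on the run to the shore, where $p_f=p_e$ for a focal route and $p_f=p_0$ for a direct one.

The angle $\beta$ is the nominal direction of travel, measured from $M$. It is continuous by (3). Moreover,
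$$[\beta(0)-\theta_0]=\psi_0,\quad \xi^*(0)=r_0\cos\psi_0,\quad \beta(U)=\alpha+\arcsin p_f,\quad \xi^*(U)=\sqrt{1-p_f^2}. \tag{13}$$
For the first identity, note that $\beta(0)-\theta_0=\psi_0-g_i(\psi_0)$, with $i=F$ for a focal route and $i=S$ otherwise. The term $g_i(\psi_0)$ vanishes, except that it may be positive when $\psi_0=0$ or negative when $\psi_0=\pi$.

For a free arc of duration $U-d$, where $d\ge0$, define
$$\chi(t)=[\beta(t+d)-\theta(t)],\qquad k(t)=r(t)\cos\chi(t)-\xi^*(t+d).$$
Thus $k$ measures how far the arc is ahead of the route in the direction of travel. It is continuous, and locally Lipschitz for $t>0$. By (13), $k\ge0$ at the final time.

By (12) and (1),
$$\begin{aligned}\dot k&=\dot r\cos\chi+r(\dot\theta+1)\sin\chi-r(\dot\beta+1)\sin\chi-\dot\xi^*\\&\le\mu-r(\dot\beta+1)\sin\chi-\dot\xi^*.\end{aligned} \tag{14}$$
On straight pieces $\dot\beta=-1$ and $\dot\xi^*=\mu$, so $\dot k\le0$.

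On the FL, $\dot\beta=1$ and $\dot\xi^*=\mu\cos2\sigma$. Since $\theta\le\pi$, we have $\chi\in[\sigma,\pi]$, and hence $\sin\chi\ge\tan\sigma\cos\chi$ when $\sigma<\pi/2$. Therefore
$$\dot k\le2\mu\sin^2\sigma-2r\sin\chi\le2\mu\sin^2\sigma-2\tan\sigma\,(k+\mu\sin\sigma\cos\sigma)=-2k\tan\sigma .$$

Let $a(t)=2\tan\sigma$ on the FL piece and $a(t)=0$ elsewhere. Unless the route is focal and $\alpha=\theta_T$, the function $a$ is bounded, and
$$K(t)=k(t)\exp\int_0^ta$$
is nonincreasing. That exception is deferred to Step 4.

**Step 3: no arc is faster.** Suppose $T<U$.

If $r\ge\mu$ throughout, then Case 1 or 2 applies, so $\psi_0\le\pi/2$ and $r_0\sin\psi_0\le\mu$. With $d=U-T$,
$$k(0)=\int_0^d\big(r_0\sin[\psi_0-s]-\mu\big)\,ds<0 .$$
This contradicts $k(T)\ge0$.

Otherwise, choose a time in $(0,T)$ at which $r<\mu$. Insert there a pause of length $U-T$, during which $r$ and $\theta$ are constant. Since $0<\mu/r-1$, the result is a free arc of duration $U$. For this arc $d=0$, and $k(0)=0$ by (13). During the pause the inequality in (14) is strict, because the first two terms sum to $r\sin\chi<\mu$. Hence $K(U)<0$, again a contradiction.

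**Step 4: focal routes with $\alpha=\theta_T$.** The strict inequalities $g_S(\psi_1)<0$ and $c_F(p_0)<c_S(p_0)$ persist when $\alpha$ is replaced by a slightly smaller $\alpha'>0$. Since $g_F$ does not depend on $\alpha$, the route for $\alpha'$ is focal with the same $\psi_0$. The given arc is also a free arc for $\alpha'$, so by Step 3 its duration is at least that of this route. Now let $\alpha'\uparrow\theta_T$ in (7), using the continuity of $T_0$. ∎

### 3.2 Universal Lines

Inequality (12) cannot be enforced on $\theta=0$, where $M$ has no more separation to remove. There $L$ can change her radius at full speed without losing any angle. This is the origin of the Universal Lines. Define
$$f(\rho)=U(\rho,0)\quad(0<\rho\le\mu),\qquad f(0)=U(0,\pi),$$
and
$$W=\min\Big\{U(r_0,\theta_0),\ \inf_{0\le\rho\le\mu}\Big(\frac{|r_0-\rho|}{\mu}+f(\rho)\Big)\Big\}. \tag{15}$$

#### 3.2.1 Strategy for $M$

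In the *$\Delta$-chase*, $M$ looks at $L$ at times $0,\Delta,2\Delta,\dots$. Until the next look he runs at full speed in the direction of the shorter arc toward her observed angular position. He runs counterclockwise if $\theta\in\{0,\pi\}$. This rule depends on neither $\alpha$ nor $\mu$. Against any strategy of $L$ it determines a unique play, by induction over the sampling intervals.

**Lemma 4.** *Let $\Delta_n\to0$. Suppose that a path $x_n$ from the given initial state, played against the $\Delta_n$-chase, is on the shore at time $T_n$ with separation $\alpha_n$. If $T_n\to T<\infty$ and $\liminf\alpha_n\ge\alpha$, then $T\ge W$.*

*Proof.* By the Arzelà–Ascoli theorem we may assume that the plays converge locally uniformly to a pair of paths $(x,m)$. The limit has $r(T)=1$ and $\theta(T)\ge\alpha$.

Let $N$ be the closed set of times in $[0,T]$ at which $x$ lies on the segment joining the center to $M$. Put $t_0=\max N$, or $t_0=0$ if $N$ is empty. Then $t_0<T$.

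Fix $[t_1,t_2]\subset(t_0,T)$. For large $n$, the functions $r_n$ and $\theta_n$ are uniformly Lipschitz and bounded away from zero there. On each complete sampling interval, the triangle inequality on the circle shows that $\theta_n$ increases by at most $\int v_n/r_n-\Delta_n$. The two incomplete intervals contribute $O(\Delta_n)$. Summing, applying Jensen's inequality to $v_n=\sqrt{\mu^2-\dot r_n^2}$, and passing to the limit gives
$$\theta(t_2)-\theta(t_1)\le\frac{\sqrt{\mu^2(t_2-t_1)^2-(r(t_2)-r(t_1))^2}}{\min_{[t_1,t_2]}r}-(t_2-t_1).$$
Divide by $t_2-t_1$ and let $t_2\downarrow t_1$. This yields (12) almost everywhere, so the limit on $[t_0,T]$ is a free arc.

If $N$ is empty, Lemma 3 gives $T\ge U(r_0,\theta_0)$. Otherwise the arc starts at the center or at a state $(\rho,0)$. In the latter case $\rho\le\mu$, since for $\rho>\mu$ inequality (12) would make $\theta$ negative just after $t_0$. Taking $\rho=0$ in the former case, we have $t_0\ge|r_0-\rho|/\mu$, and Lemma 3 gives $T-t_0\ge f(\rho)$. ∎

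#### 3.2.2 Computation of the UL Exit Points

The infimum in (15) reduces to at most two radii, neither of which depends on the initial state. For $0\le\psi\le\pi$ define
$$\varrho(\psi)=\mu\min\{\tan(\psi/2),\cot(\psi/2)\},\qquad q(\psi)=\varrho(\psi)\sin\psi=\mu(1-|\cos\psi|),$$
$$H(\psi)=\psi+\frac{\varrho(\psi)}\mu\cos\psi-\arcsin q(\psi)-\frac{\sqrt{1-q(\psi)^2}}\mu,\qquad \alpha_{\rm out}=\max_{[0,\pi/2]}H .$$
Thus $H(\psi)-\alpha$ is the value of $g_S(\psi)$ for the state $(\varrho(\psi),0)$.

**Lemma 5.** *On $[\pi/2,\pi]$, $H$ increases strictly from $\theta_T-\pi<0$ to $\alpha_F$. On $[0,\pi/2]$ it starts at $-1/\mu$. It is strictly increasing there if $\mu^2\le4/5$, and otherwise it increases strictly and then decreases strictly. Moreover, $\alpha_{\rm out}>0$ for all $\mu$ sufficiently close to $1$.*

*Proof.* The end values follow by substitution. Put $w=\cos\psi$. On $(\pi/2,\pi)$, the identity $\cot(\psi/2)\cos\psi=\cot(\psi/2)-\sin\psi$ gives
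$$H'=1-w-\frac1{1-w}+\mu\,c_S'(q)\sin\psi>0 .$$
On $(0,\pi/2)$, the identity $\tan(\psi/2)\cos\psi=\sin\psi-\tan(\psi/2)$ and (4) give
$$H'=w\left(\frac{2+w}{1+w}-\frac{\mu\sqrt{1-w^2}}{\sqrt{1-\mu^2(1-w)^2}}\right).$$
Comparing squares shows that $H'$ has the sign of
$$(2+w)^2-\mu^2(1-w)(5+3w).$$
This expression increases strictly from $4-5\mu^2$ at $w=0$ to $9$ at $w=1$, which gives the stated shape.

At $\mu=1$ the same formulas give $H(\pi/2)=0$, and $H'<0$ just below $\pi/2$. So $H$ is positive somewhere in $(0,\pi/2)$, and by continuity this persists for nearby $\mu$. ∎

For $0<\alpha<\alpha_F$, let $\psi_{\rm in}$ be the unique root of $H=\alpha$ in $(\pi/2,\pi)$. If also $\alpha<\alpha_{\rm out}$, there are exactly two roots in $(0,\pi/2)$. Let $\psi_{\rm out}$ be the larger, which lies on the decreasing branch. Put $\rho_{\rm in}=\varrho(\psi_{\rm in})$ and $\rho_{\rm out}=\varrho(\psi_{\rm out})$, and define
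$$Z=\begin{cases}\varnothing,&\alpha\ge\alpha_F,\\ \{\rho_{\rm in}\},&\alpha_{\rm out}\le\alpha<\alpha_F,\\ \{\rho_{\rm in},\rho_{\rm out}\},&\alpha<\min\{\alpha_{\rm out},\alpha_F\}.\end{cases} \tag{16}$$

**Proposition 2.** *The value of (15) is unchanged if $\rho$ is restricted to $Z$. No element of $Z$ can be omitted for all initial states.*

*Proof.* By (6), a state $(\rho,0)$ with $0<\rho\le\mu$ has $g_S(\psi_1)\le\theta_T-\alpha-\pi<0$. It is therefore in Case 3 or 4.

If $\alpha>\theta_T$, these states and the center are in Case 4, so $f\equiv\infty$. If $\alpha_F\le\alpha\le\theta_T$, then $g(\pi)=-\rho/\mu$, so $f(\rho)=T_0+\rho/\mu$. Every term of the infimum is then at least $T_0+r_0/\mu$, and $W=U(r_0,\theta_0)$ by (8).

Now let $\alpha<\alpha_F$. Then $g=g_S$, all routes are direct, and for radii at most $\mu$ the function $g_S$ increases strictly on all of $[0,\pi]$. Let $\psi=\psi(\rho)$ be the heading at $(\rho,0)$. It is continuous in $\rho$, and $\psi<\pi$ exactly when $\rho<\bar\rho:=\mu(\alpha_F-\alpha)$. By (7), $f$ is continuous on $[0,\mu]$.

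For $0<\rho<\min\{\bar\rho,\mu\}$ the heading is smooth, by the implicit function theorem. The landing condition reads
$$\rho+\mu fe^{i\psi}=e^{i(\alpha+f)}.$$
Differentiating and taking the component along $e^{i\psi}$ gives $\cos\psi+\mu f'=f'\rho\sin\psi$, that is,
$$f'(\rho)=\frac{-\cos\psi}{\mu-\rho\sin\psi}. \tag{17}$$
Formula (17) also holds for $\bar\rho\le\rho<\mu$, where $\psi=\pi$ and $f=(1+\rho)/\mu$.

Put $\gamma=2\arctan(\rho/\mu)$, so that $\varrho(\gamma)=\varrho(\pi-\gamma)=\rho$. When $\psi<\pi$, (17) gives
$$\mu f'+1=\frac{\big(\mu\tan\frac\psi2-\rho\big)\sin\psi}{\mu-\rho\sin\psi},\qquad
\mu f'-1=\frac{\big(\rho\tan\frac\psi2-\mu\big)(1+\cos\psi)}{\mu-\rho\sin\psi}.$$
These have the signs of $\psi-\gamma$ and $\psi-(\pi-\gamma)$. Since $g_S$ is increasing and vanishes at $\psi$, those are the signs of $\alpha-H(\gamma)$ and $\alpha-H(\pi-\gamma)$, respectively. When $\psi=\pi$, both of the latter quantities are positive and $\mu f'=1$. Lemma 5 now gives two facts.

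- The function $f(\rho)-\rho/\mu$ decreases strictly on $[0,\rho_{\rm in}]$ and is nondecreasing on $[\rho_{\rm in},\mu]$.
- The function $f(\rho)+\rho/\mu$ increases strictly, except that when $\alpha<\alpha_{\rm out}$ it decreases strictly on one interval, whose right end is $\rho_{\rm out}$.

So the infimum in (15) over $\rho\le r_0$ is attained at $\min\{r_0,\rho_{\rm in}\}$. If $r_0\le\mu$, the infimum over $\rho\ge r_0$ is attained at $r_0$ or at $\rho_{\rm out}$.

The choice $\rho=r_0$ is redundant, because $U(r_0,\theta_0)\le f(r_0)$. Indeed, raising $\theta_0$ raises $g_S$ and so cannot raise the heading. The duration of a direct run has derivative $(p/\mu)(1-\xi/\xi_S)\ge0$ with respect to the heading. This proves the first claim.

For the second, note that $\rho_{\rm in}<\bar\rho$, because $\psi(\rho_{\rm in})=\psi_{\rm in}<\pi$. Hence $f-\rho/\mu$ increases strictly just above $\rho_{\rm in}$. Also $\rho_{\rm out}<\rho_{\rm in}$, because $\mu f'(\rho_{\rm out})=-1$. At $(r_0,0)$, the term for $\rho_{\rm in}$ is therefore strictly the smallest when $r_0$ is slightly above $\rho_{\rm in}$. The term for $\rho_{\rm out}$ is strictly the smallest when $r_0$ is slightly below $\rho_{\rm out}$. ∎

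### 3.3 Full Solution

**Theorem 1.** *Let $0<\mu<1$, $0<\alpha\le\pi$ and $r_0<1$. With $U$ given by (7), $Z$ given by (16), and $\min\varnothing=\infty$, the min-max time to escape is*
$$\boxed{\,V_\alpha(r_0,\theta_0)=\min\Big\{U(r_0,\theta_0),\ \min_{\rho\in Z}\Big(\frac{|r_0-\rho|}{\mu}+U(\rho,0)\Big)\Big\}.} \tag{18}$$

1. *The Value is finite exactly when $\alpha\le\theta_T$, or $r_0\ge\mu$ and $\theta_0\ge B_\alpha(r_0)$.*
2. *When it is finite, $L$ attains it without touching the shore earlier. If the first term is smallest, she uses the strategy of Lemma 2. Otherwise she swims radially to the minimizing $\rho$ and then uses the strategy of Lemma 2 for $(\rho,0)$.*
3. *For every finite $T<V_\alpha$ and all sufficiently small $\Delta$, the $\Delta$-chase prevents escape up to time $T$, whatever path $L$ takes.*

*Proof.* By Proposition 2 the right side of (18) equals $W$. By Lemma 2 the strategy in part 2 escapes at time $W$ when $W$ is finite, so $V_\alpha\le W$.

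Let $T<W$. Suppose that escape by time $T$ were possible against $\Delta_n$-chases with $\Delta_n\to0$. A subsequence of the escape times would converge to a limit less than $W$, contradicting Lemma 4. Thus $V_\alpha\ge W$, and part 3 holds.

Finally, $Z$ is empty when $\alpha>\theta_T$, so the Value is infinite exactly in Case 4. Part 1 follows from (6) and Proposition 1. ∎

*Remark 1.* The singular structure depends on $\alpha>0$ as follows.

| Required separation | Focal Line | Universal Line |
|---|---|---|
| $\alpha>\theta_T$ | none | none |
| $\alpha=\theta_T$ | ends at $E$ | inward, to the center |
| $\alpha_F\le\alpha<\theta_T$ | ends at $r=\mu\sin\sigma_e<\mu$ | inward, to the center |
| $\alpha_{\rm out}\le\alpha<\alpha_F$ | none | inward, to $\rho_{\rm in}>0$ |
| $\alpha<\min\{\alpha_{\rm out},\alpha_F\}$ | none | inward to $\rho_{\rm in}$, and outward to $\rho_{\rm out}$ |

The last row occurs for $\mu$ close to $1$, by Lemma 5. Numerically the threshold is about $0.979$; no proof uses this figure.

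**Corollary 1 (the antipodal point).** *Suppose $\theta_T>0$ and the state is below the classical barrier, meaning $r_0<\mu$ or $\theta_0<B(r_0)$. Compute $\psi_0$ with $\alpha=\theta_T$. Then the min-max time to reach $E$ is*
$$t_E=\frac\pi2-\sigma_0+\frac{\xi_F(p_0)-\xi_0}{\mu}=V_{\theta_T}(r_0,\theta_0)-\frac{\sqrt{1-\mu^2}}{\mu}.$$

*Proof.* By (6), Case 3 applies. Since $p_0<\mu$, the route is focal, with $\sigma_e=\pi/2$. The second equality then follows from (5), (7) and (18). By (11), $L$'s strategy puts her at $E$ at time $t_E$. From $E$ she can escape in time $U(E)=\sqrt{1-\mu^2}/\mu$, so a smaller guaranteed time to $E$ would contradict Theorem 1. ∎

With $s=\mu\sin\sigma_0$, this is the formula of [6, Theorem 1]. Lemma 1 also replaces the two-case search for the entry point in [6] by a single monotone equation.

**Corollary 2 (escape from the center).** *From the center, the Value is $1/\mu$ if $\alpha\le\alpha_F$. It is $T_0$, given by (3) and (5), if $\alpha_F\le\alpha\le\theta_T$. Otherwise it is infinite.*

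*Proof.* At the center $U=T_0$ for $\alpha\le\theta_T$. If $Z\ne\varnothing$, then $T_0=1/\mu$, which no path can beat. ∎

*Remark 2.* The limit $\alpha\downarrow0$ gives the infimum of the times in which $L$ can guarantee some fixed positive separation. For the speed ratio $\mu=2/7$ of [7] this is about $3.504$, compared with $4.925$ by way of $E$ and the barrier.

Even a small concession in separation saves appreciable time. For $\alpha=\theta_T-\delta$ and $\varepsilon=\pi/2-\sigma_e$, equation (3) gives $\delta=\frac23\varepsilon^3+O(\varepsilon^4)$. By (5), the time saved is $2\varepsilon+O(\varepsilon^2)\sim(12\delta)^{1/3}$ as $\delta\downarrow0$.

In the last two results, play ends at $L$'s first contact with the shore.

**Corollary 3 (general costs).** *Let $\Psi(t_f,\theta_f)$ be continuous, nondecreasing in the landing time and nonincreasing in the landing separation, with $\Psi(t,\pi)\to\infty$ as $t\to\infty$. Put $\Psi(\infty,\cdot)=\infty$ and $V_0=(1-r_0)/\mu$. Then the min-max cost is*
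$$\inf_{0\le\alpha\le\pi}\Psi(V_\alpha,\alpha).$$

*Proof.* Theorem 1, and a radial dash for $\alpha=0$, give the upper bound. Conversely, suppose a strategy guarantees cost at most $C<\infty$. Play it against $\Delta_n$-chases with $\Delta_n\to0$. The landing times are bounded, so along a subsequence the times and separations converge to some $(T,\alpha)$. Then $T\ge V_\alpha$, by Lemma 4 if $\alpha>0$ and trivially if $\alpha=0$. Hence $\Psi(V_\alpha,\alpha)\le\Psi(T,\alpha)\le C$. ∎

**Corollary 4 (delayed observation).** *Suppose $M$ moves from time $-\delta$ onward, and $L$'s position at time $t$ may depend only on $m|_{[-\delta,\,t-\delta]}$. Measure $\theta_0$ from $M$'s position at time $-\delta$. If $\alpha+\delta\le\pi$, the min-max time to land with true separation at least $\alpha$ is exactly $V_{\alpha+\delta}(r_0,\theta_0)$.*

*Proof.* Her delayed strategies are exactly the ordinary strategies against $\tilde m(t)=m(t-\delta)$. Suppose she lands at time $T$ with separation $\eta$ from $\tilde m(T)$. Her true separation is at least $\max\{\eta-\delta,0\}$. $M$ can attain this bound by altering $\tilde m$ only after time $T$, which does not affect her landing. So a strategy guarantees $\alpha$ with the delay exactly when it guarantees $\alpha+\delta$ without it. Theorem 1, including part 2, finishes the proof. ∎

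Below the barrier, therefore, no positive delay allows $L$ to guarantee the classical separation $\theta_T>0$. Every $\alpha<\theta_T$ remains attainable for delays up to $\theta_T-\alpha$.

## 4 Conclusion

The min-max escape time game left open in [6] has been solved for all speed ratios $\mu<1$, all positive separations, and all starting positions in the lake. $M$ does arbitrarily close to his best by running toward $L$ along the shorter arc. In nominal play, $L$'s path has at most three pieces, each a line segment or an arc of the Focal Line. The time to reach the antipodal point is one member of this family of games. The other members have a shortened Focal Line, a Universal Line that stops short of the center, or an additional outward Universal Line. The proofs rely on rotational symmetry and on there being one runner; non-circular lakes and several runners are not covered.

## References

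[1] M. Gardner, *Mathematical Carnival*, Knopf, 1975.

[2] Z. Abel, H. Akitaya, E. D. Demaine, M. L. Demaine, A. Hesterberg, J. S. Ku, and J. Lynch, "Escaping a polygon," arXiv:2007.08965. (Includes an account of R. K. Guy's 1961 version of the puzzle.)

[3] J. V. Breakwell, lecture notes in *Differential Games and Applications*, P. Hagedorn, H. W. Knobloch, and G. J. Olsder, Eds., Springer, 1977, pp. 70–95.

[4] T. Başar and G. J. Olsder, *Dynamic Noncooperative Game Theory*, Academic Press, 1982, ch. 8.

[5] Wang et al., 2022, as cited and described in [6] (reference 13 there).

[6] A. Von Moll and M. Pachter, "Complete solution of the Lady in the Lake scenario," arXiv:2401.14994, 2024.

[7] P. Mutalik, "Can math help you escape a hungry bear?" and "Math can, in theory, help you escape a hungry bear," *Quanta Magazine*, June and August 2021.

[8] "Follow up: Escaping the Beast," *The Math Factor*, October 2007, with reader comments.

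[9] A. Von Moll, M. Pachter, D. Shishika, and Z. Fuchs, "Circular target defense differential games," *IEEE Transactions on Automatic Control*, vol. 68, 2023.

[10] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*, Springer, 1988.

[11] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.
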